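# Martingale Tensor Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golikov and Yang proved that a Tensor Program with polynomially smooth nonlinearities has the same infinite-width limit for all independent weights with mean $0$, variance $1/n$ and bounded scaled moments. We ask what remains when an adversary produces the weights one at a time. The adversary sees the past and picks the next position and its law, subject only to these moment bounds and to the correct conditional mean and variance. We show that the Master Theorem survives: every scalar stays within $n^{-1/2+o(1)}$ of its Gaussian counterpart. More generally, this holds for dependent weights of size $n^{-1/2+o(1)}$ whenever a weighted sum of squared errors in their first two conditional moments is $n^{o(1)}$. None of these bounds can be relaxed by a power of $n$. The usual Gaussian process limit does not survive. By choosing only the skewness of the weights, the adversary can give an untrained tanh network any limiting mean on finitely many pairwise non-parallel inputs. The usual limit returns if the conditional third moments also vanish.

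## 1 Introduction

A Tensor Program alternates coordinatewise nonlinearities, averages, and multiplications by random matrices or their transposes. Its averages, called scalars, express the kernels of a wide network and its outputs after finitely many steps of feature learning [19, 20]. The Master Theorem computes their limits.

Golikov and Yang [8] extended this theorem from Gaussian weights to independent ones. Both main steps of their proof, in Appendices J.4 and L of [8], cancel terms because a weight is centered and independent of all the others. In the central limit theorem, it is enough that each summand has the right mean and variance given the *earlier* ones. This suggests a question:

> *Call the weights fair if they can be revealed one by one so that each has mean $0$ and variance $1/n$ given the past. Can a Tensor Program tell fair weights from Gaussian ones?*

Fair weights need not be pairwise independent or have any symmetry. The order in which they are revealed may itself depend on the past.

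**Contributions.** For programs of fixed length with polynomially smooth nonlinearities, and weights of size $n^{-1/2+o(1)}$, the answer is as follows.

- **Scalars cannot tell.** The Master Theorem holds for fair weights, and for all weights whose first two conditional moments are nearly unpredictable (Theorem 3.5). Each of our three conditions on the weights has the optimal exponent (Theorem 3.6).
- **Single neurons can.** A network with bounded fair weights can carry arbitrary labels at initialization (Theorem 3.7). For fair weights, conditional skewness is the only cause of this (Theorem 3.8).
- **Polynomial growth matters.** With bounded Lipschitz nonlinearities and bounded scaled weights, the tolerable predictability rises from $n^{o(1)}$ to $o(\sqrt n)$ (Theorem 3.9).

The proof replaces the cancellations of [8] by two tools. One is a deterministic bound on derivative tensors of every order. The other is a maximal inequality that controls these tensors along any order of exposure.

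## 2 Related Works

**Independent weights.** Universality of message passing was proved by Bayati, Lelarge and Montanari [2] and by Chen and Lam [5]. Later results treat single coordinates [10], non-separable nonlinearities [13], weak tail assumptions [7] and adaptive optimizers [21]. All of these assume independent entries. Rates for Gaussian programs appear in [1, 15].

**Dependent weights.** Existing results use invariance under random signs or permutations [6, 18], conditions on graph polynomials of the matrix [9], or a specific model with independent measurements [16]. To our knowledge, no Master Theorem or state evolution was known under a martingale hypothesis. Such hypotheses have been studied for limiting spectral distributions [14].

**Borrowed ideas.** Replacing martingale increments by Gaussians one at a time is Lindeberg's method; see [3]. The closest abstract result is Chatterjee's invariance principle [4], which also measures dependence by the first two conditional moments. It uses uniform bounds on derivatives, and Section 5.1 explains why these do not suffice here. Estimates in an arbitrary fixed direction with a loss of $n^\varepsilon$, and self-improving comparison arguments, come from random matrix theory; see [12].

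## 3 Tensor Programs and Main Results

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or derivative tensor, and for the operator norm of a weight matrix. We write $X\prec b$ if, for every $p<\infty$ and $\varepsilon>0$,
$$\|X\|_{L^p}\le C_{p,\varepsilon}\,n^\varepsilon b,$$
uniformly in $n$ and in indices such as neurons and times. This relation respects sums, products and conditional expectations. It also survives a maximum over $n^{O(1)}$ indices, as one sees by taking $p$ large.

A program has $n\times n$ matrices $A^1,\dots,A^L$, initial vectors $g^1,\dots,g^{M_0}$ and initial scalars $c^1,\dots,c^{M_0}$. For $M_0<i\le M$ it computes
$$x^i_\alpha=\phi^i(g^1_\alpha,\dots,g^{i-1}_\alpha;c^1,\dots,c^{i-1}),\qquad g^i=W^ix^i,\qquad c^i=\frac1n\sum_{\alpha=1}^n x^i_\alpha, \tag{1}$$
where each $W^i$ is some $A^l$ or its transpose. The program does not depend on $n$.

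**Setup 3.1.** *The initial vectors have iid standard Gaussian entries. The initial scalars converge almost surely to constants, and each of their moments is bounded in $n$. Every $\phi^i$ is polynomially smooth: it is smooth, and it and each of its partial derivatives are polynomially bounded.*

The *Gaussian twin* of the program uses the same initial data, and matrices with iid $\mathcal N(0,1/n)$ entries independent of everything else. We mark its objects with a tilde. We use the following known facts about it.

**Theorem 3.2** (Gaussian Master Theorem, [19]; [8, Theorem 3.7 and Lemma J.3]). *Under Setup 3.1, each $\tilde c^i$ converges to a constant $\mathring c^i$ almost surely and in every $L^p$, $p<\infty$. Moreover, $\sup_{n,\alpha}\mathbb E|\tilde g^i_\alpha|^p<\infty$ for all $i$ and $p<\infty$.*

### 3.1 Predictability of Weights

Collect all matrix entries in a vector $a\in\mathbb R^N$, where $N=Ln^2$.

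**Definition 3.3** (Exposure). An *exposure* consists of a filtration $(\mathcal F_t)_{t=0}^N$ and a random ordering $\kappa(1),\dots,\kappa(N)$ of $[N]$. The initial data must be $\mathcal F_0$-measurable, the position $\kappa(t)$ must be $\mathcal F_{t-1}$-measurable, and the scaled weight $\xi_t=\sqrt n\,a_{\kappa(t)}$ must be $\mathcal F_t$-measurable.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and let $\mathrm{He}_q$ be the monic Hermite polynomials $1,\ z,\ z^2-1,\ z^3-3z,\dots$ The *predictability of order $q$* is
$$\Delta_q=\Big(n^{1-q}\sum_{t=1}^N h_{q,t}^2\Big)^{1/2},\qquad\text{where } h_{q,t}=\mathbb E_{t-1}\mathrm{He}_q(\xi_t).$$
The exposure is *fair* if $\Delta_1=\Delta_2=0$.

**Setup 3.4.** *Assume Setup 3.1, and assume that the weights have an exposure with*
$$\text{(a) }\max_t|\xi_t|\prec1,\qquad\text{(b) }\Delta_1\prec1,\qquad\text{(c) }\Delta_2\prec1.$$

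Condition (a) follows from the unconditional bounds $\mathbb E|a_\kappa|^k\le\nu_kn^{-k/2}$ assumed in [8]. It implies $\Delta_3\prec1$ and $\Delta_4\prec n^{-1/2}$.

### 3.2 Scalars

**Theorem 3.5** (Martingale Master Theorem, ours). *Under Setup 3.4, let $u$ be any $g^i$ or $x^i$. Uniformly over deterministic unit vectors $v$,*
$$\langle v,u-\tilde u\rangle\prec1. \tag{2}$$
*Consequently $\max_\alpha|g^i_\alpha|\prec1$ and $c^i-\tilde c^i\prec n^{-1/2}$, and $c^i\to\mathring c^i$ almost surely and in every $L^p$, $p<\infty$.*

**Theorem 3.6** (Sharpness, ours). *Fix $\eta>0$, and weaken any one of (a), (b), (c) from $\prec1$ to $\prec n^\eta$. Then there are admissible weights and a program with polynomial nonlinearities in which a scalar tends to infinity in probability. In the case of (a), the weights can be taken fair.*

### 3.3 Single Neurons

For $v=\mathbf e_\alpha$, Eq. (2) leaves room for a discrepancy of order one. Such a discrepancy does occur. Let the columns of $U\in\mathbb R^{n\times d}$ be the initial vectors, and consider the network
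$$f(z)=\big(A^2\tanh(A^1\tanh(Uz))\big)_1 .$$
With Gaussian weights, its outputs on inputs $z_1,\dots,z_B$ converge in law to $\mathcal N(0,\Sigma)$, where $\Sigma$ is the usual Gaussian process kernel.

**Theorem 3.7** (Planting Labels, ours). *Let $z_1,\dots,z_B\in\mathbb R^d$ be nonzero and pairwise non-parallel, and let $y\in\mathbb R^B$. There are fair weights, with $|\xi_t|$ bounded by a constant, such that $(f(z_b))_{b\le B}$ converges in law to $\mathcal N(y,\Sigma)$.*

By Theorem 3.5, the empirical kernels of this network still have their usual limits.

**Theorem 3.8** (Three Conditional Moments, ours). *Under Setup 3.4, let $\Psi$ be a polynomially smooth function of finitely many coordinates $g^{i_1}_{\alpha_1},\dots,g^{i_m}_{\alpha_m}$, and let $\tilde\Psi$ be its value in the twin. For every $\varepsilon>0$,*
$$|\mathbb E\Psi-\mathbb E\tilde\Psi|\le C_\varepsilon n^\varepsilon\Big(n^{-1/2}+\sum_{q=1}^3\|\Delta_q\|_{L^2}\Big).$$

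In particular, fair weights satisfying (a) and $\mathbb E_{t-1}\xi_t^3=0$ give the usual Gaussian process limit.

### 3.4 Bounded Nonlinearities

The examples in Theorem 3.6 work by making one neuron very large. Bounded nonlinearities are insensitive to this.

**Theorem 3.9** (ours). *Assume Setup 3.1 with all $\phi^i$ bounded and Lipschitz. Suppose $|\xi_t|\le K$ for a constant $K$, and $(\Delta_1+\Delta_2)/\sqrt n\to0$ in probability. Then $c^i\to\mathring c^i$ in probability.*

The scale $\sqrt n$ is optimal. Independent signs $\xi_t$ with mean $n^{-1/2}$ have $\Delta_1\asymp\sqrt n$, and independent uniform $\xi_t=\pm\sqrt2$ have $\Delta_2\asymp\sqrt n$. Both change the limit of $\frac1n\sum_\alpha\cos((A\mathbf 1)_\alpha)$.

## 4 Applications

Theorem 3.5 applies to every limit expressed by scalars of a polynomially smooth program. This includes tangent kernels and finitely many steps of training in the parametrization of [20].

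Besides fair weights, Setup 3.4 covers weights with exact constraints. In the next two examples the matrices are independent of one another and of the initial data.

**Shuffled weights.** Arrange a fixed list of $n^2$ numbers uniformly at random to form $\sqrt nA$. Suppose the list has mean $0$, mean square $1$ and largest magnitude $n^{o(1)}$. When $m$ entries remain hidden, $h_{1,t}$ and $h_{2,t}$ are averages over a uniform $m$-subset of a centered list. Hoeffding's inequality for sampling without replacement makes them $\prec m^{-1/2}$. Conditions (b) and (c) follow by summing $1/m$.

**Normalized rows.** Let the rows of $\sqrt nA$ be independent uniform signed permutations of lists with mean square $1$ and largest magnitude $\prec1$. The lists may be random, in which case we put them in $\mathcal F_0$. Rows uniform on a sphere are an example. Here $\Delta_1=0$, and the same estimate within each row gives $\Delta_2\prec1$.

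**Corollary 4.1** (Few Neurons Can Be Biased). *Under Setup 3.4, for polynomially smooth $\psi$,*
$$\sum_{\alpha=1}^n\big|\mathbb E\psi(g^1_\alpha,\dots,g^M_\alpha)-\mathbb E\psi(\tilde g^1_\alpha,\dots,\tilde g^M_\alpha)\big|^2\le C_\varepsilon n^\varepsilon .$$

*Proof.* Append a line with nonlinearity $\psi$, producing $x$. In Eq. (2), take $v$ parallel to $\mathbb Ex-\mathbb E\tilde x$. □

**Corollary 4.2** (Traces). *Under Setup 3.4, let $\Pi$ be a fixed product of matrices $A^l$, $A^{l\top}$ and $\operatorname{diag}(x^i)$. Then $\frac1n\operatorname{tr}\Pi-\frac1n\operatorname{tr}\tilde\Pi\prec n^{-1/2}$.*

*Proof.* Add an independent Gaussian initial vector $z$, and adjoin it to the filtration at time $0$. Apply Theorem 3.5 to the scalar $\frac1nz^\top\Pi z$, then integrate out $z$. □

So the limiting mixed moments behind the Free Independence Principle [19] are unchanged.

## 5 Proof of Theorems 3.5 and 3.8

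### 5.1 The Difficulty in a Simple Scenario

This subsection is only motivation. Let the weights be fair and let $F$ be one neuron. Exchanging the weight $a_\kappa$ for a Gaussian changes $\mathbb EF$ by about $n^{-3/2}\partial_\kappa^3F$, and there are about $n^2$ exchanges. A worst-case bound $|\partial_\kappa^3F|\lesssim1$ gives a total error of $\sqrt n$ for a neuron. The corresponding error for a scalar is of order one, which says nothing.

At any one matrix, we will show that $\partial_\kappa^3F$ has size $n^{-1/2}$ in mean square over $\kappa$. This would be just enough. However, each exchange takes place at a different matrix, and the adversary can expose each weight at the moment its influence is greatest. We therefore need a maximum over time *inside* the sum over $\kappa$.

Doob's inequality would provide this if the derivatives evolved as martingales. Their drift involves derivatives in two weights, whose drift involves three, and so on. We close this hierarchy on short time windows, where each level gains a power of $n$.

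### 5.2 Vector Programs

**Definition 5.1.** A *vector program* is a fixed finite list of vectors $u^1,u^2,\dots\in\mathbb R^n$. Each $u^i$ is one of the following:

- an $\mathcal F_0$-measurable input, held fixed when we vary $a$;
- a polynomially smooth function of earlier vectors, applied coordinatewise;
- a product $Wu^j$ with $j<i$, where $W$ is $A^l$, $A^{l\top}$, or a deterministic matrix of norm at most $1$.

Every program (1) has this form, because a scalar can be stored as $c^i\mathbf 1=\frac1n\mathbf 1\mathbf 1^\top x^i$.

**Theorem 5.2.** *Consider a vector program whose twin satisfies $\tilde u^i_\alpha\prec1$ for all $i$, and weights satisfying (a)–(c). Let $F=\langle v,u^i\rangle$, with $v$ deterministic and $\|v\|\le1$. Then, uniformly in $v$,*
$$F(a)-\mathbb E_0F(\tilde a)\prec1, \tag{3}$$
$$|\mathbb EF(a)-\mathbb EF(\tilde a)|\le C_\varepsilon n^\varepsilon\Big(n^{-1/2}+\sum_{q=1}^3\|\Delta_q\|_{L^2}\Big). \tag{4}$$
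*The constants depend on the weights only through the constants in (a)–(c).*

No genericity is required of the deterministic matrices. It is enough that the coordinates of the Gaussian twin stay small.

*Proof of Theorems 3.5 and 3.8.* Theorem 3.2 supplies the hypothesis on the twin. Apply Eq. (3) to the given weights and to the Gaussian weights, and subtract. This gives Eq. (2). Now take $v=\mathbf e_\alpha$ and $v=\mathbf 1/\sqrt n$. Convergence follows from Theorem 3.2, Markov's inequality and the Borel–Cantelli lemma.

For Theorem 3.8, append the vectors $\mathbf e_1\mathbf e_{\alpha_k}^\top g^{i_k}$ and apply $\Psi$ to them coordinatewise. Use Eq. (4) on the first coordinate of the result. □

### 5.3 Four Lemmas

Define
$$\Gamma_i(a)=2+\max_l\|A^l\|+\max_{j<i}\|u^j(a)\|_\infty .$$
It involves only the vectors *before* $u^i$, which will allow an induction.

Fix $F=\langle v,u^i\rangle$ with $\|v\|\le 1$. For a word $\mathbf r=(r_1,\dots,r_k)$ of positive integers, define a tensor-valued function of the weights by
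$$F_{\mathbf r}[\kappa_1,\dots,\kappa_k]=n^{-k/2}\,\partial_{\kappa_1}^{r_1}\cdots\partial_{\kappa_k}^{r_k}F .$$
The empty word gives $F$ itself, and $\mathbf rq$ denotes $\mathbf r$ followed by $q$. There is one factor $n^{-1/2}$ per index, whatever the order of the derivative in that index.

**Lemma 5.3** (Derivative Bound). *For every word $\mathbf r$ there is $C$, independent of $n$, such that for all $a\in\mathbb R^N$, $\kappa\in[N]$ and $s\in\mathbb R$,*
$$\|\partial_\kappa^5F_{\mathbf r}(a+s\mathbf e_\kappa)\|\le(\Gamma_i(a)+|s|)^C.$$
*If $\mathbf r$ is nonempty, then also $\|F_{\mathbf r}(a)\|\le\Gamma_i(a)^C$.*

**Lemma 5.4** (Operator Norm). *Conditions (a) and (b) imply $\|A^l\|\prec1$.*

Take the Gaussian weights $\tilde a$ independent of $\mathcal F_N$. The *hybrid* $H_t\in\mathbb R^N$ agrees with $a$ at $\kappa(1),\dots,\kappa(t)$ and with $\tilde a$ elsewhere. Put
$$P_tF=\mathbb E[F(H_t)\mid\mathcal F_N].$$
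This is $\mathcal F_t$-measurable, with $P_0F=\mathbb E_0F(\tilde a)$ and $P_NF=F(a)$. For fixed $n$, all functions below grow polynomially in the weights and inputs. This justifies taking moments and differentiating under expectations.

The next two lemmas assume (a)–(c) and
$$\max_t\Gamma_i(H_t)\prec1. \tag{5}$$

**Lemma 5.5** (One Exposure). *For every word $\mathbf r$,*
$$P_tF_{\mathbf r}-P_{t-1}F_{\mathbf r}=\sum_{q=1}^4\frac{\mathrm{He}_q(\xi_t)}{q!\,n^{(q-1)/2}}\,P_{t-1}F_{\mathbf rq}[\,\cdot\,,\kappa(t)]+R_t,\qquad\|R_t\|\prec n^{-5/2}.$$

**Lemma 5.6** (Maximal Inequality). *For every word $\mathbf r$ of length $k\ge1$,*
$$F^*_{\mathbf r}:=\Big(\sum_{\boldsymbol\kappa\in[N]^k}\ \max_{0\le t\le N}\big|P_tF_{\mathbf r}[\boldsymbol\kappa]\big|^2\Big)^{1/2}\prec1.$$

These lemmas are proved in Appendices A–C.

### 5.4 Proof of Theorem 5.2

**Induction Setup.** We show by induction on $i$ that $\Gamma_i(a)\prec1$ for *all* weights satisfying (a)–(c), with constants depending on the weights only through those conditions. Eqs. (3) and (4) are obtained along the way. The case $i=1$ is Lemma 5.4.

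Assume the claim for $i$. Expose $H_t$ by following the given exposure for $t$ steps, then revealing the remaining Gaussian entries in increasing order of position. The Gaussian steps contribute nothing to $\Delta_1$ or $\Delta_2$. Hence the hybrids satisfy (a)–(c) uniformly in $t$, and the induction hypothesis gives Eq. (5).

**Telescoping.** Sum Lemma 5.5 over $t$ with the empty word:
$$F(a)-P_0F=\sum_{q=1}^4\sum_{t=1}^N\frac{\mathrm{He}_q(\xi_t)}{q!\,n^{(q-1)/2}}\,P_{t-1}F_q[\kappa(t)]+R,\qquad R\prec n^{-1/2}.$$
Every position is exposed once, so
$$\sum_t\big|P_{t-1}F_q[\kappa(t)]\big|^2\le(F_q^*)^2 .$$
Split $\mathrm{He}_q(\xi_t)$ into $h_{q,t}$ and $\mathrm{He}_q(\xi_t)-h_{q,t}$.

**Bounding the Drift.** By Cauchy–Schwarz, the terms containing $h_{q,t}$ contribute at most $\sum_{q\le4}\Delta_qF^*_q$ in absolute value. This is $\prec1$ by Lemma 5.6.

**Bounding the Martingale.** For each $q$, the other terms form a martingale. Its square function is at most
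$$F^*_q\max_t|\mathrm{He}_q(\xi_t)-h_{q,t}|\prec1.$$
Burkholder's inequality now gives Eq. (3). The martingale has mean zero, so the drift bound and $\Delta_4\prec n^{-1/2}$ give Eq. (4).

**Closing the Induction.** Take $v=\mathbf e_\alpha$ in Eq. (3). Since $\mathbb E_0\tilde u^i_\alpha\prec1$, we get $u^i_\alpha\prec1$ uniformly in $\alpha$. Therefore $\Gamma_{i+1}(a)\prec1$. □

## 6 Limitations

Our programs have fixed length and smooth nonlinearities. Our bounds lose a factor $n^\varepsilon$, which the comparison for independent weights in [8, Theorem 5.2] avoids. We do not know whether this loss can be removed for bounded fair weights. Finally, Theorem 3.6 shows that the exponents in Setup 3.4 are optimal. It does not say that every ensemble obeying the Master Theorem has such an exposure.

## A Deterministic Derivative Controls

The induction needs a more flexible statement than Lemma 5.3, in which some indices are summed and the others are frozen.

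**Lemma A.1.** *Let $k\ge1$, let $r_1,\dots,r_k\ge1$, and let $S\subseteq[k]$. Write $\partial^{\mathbf r}=\partial_{\kappa_1}^{r_1}\cdots\partial_{\kappa_k}^{r_k}$. There is $C$, independent of $n$, such that for all $a$, all $v\in\mathbb R^n$ and all values of the frozen indices $(\kappa_s)_{s\notin S}$,*
$$n^{-|S|}\sum_{(\kappa_s)_{s\in S}}\big|\langle v,\partial^{\mathbf r}u^i\rangle\big|^2\le\Gamma_i(a)^C\|v\|^2. \tag{6}$$

*Proof.* We induct on $i$, for all $k$, $\mathbf r$ and $S$ at once. Write $\Gamma=\Gamma_i(a)$. Since $\Gamma\ge2$, constants can be absorbed into its exponent. The claim is pointwise in $a$, so the induction hypothesis may be used with test vectors that depend on $a$. The product and chain rules below hold whether or not the $\kappa_s$ are distinct.

Inputs have zero derivatives. Multiplication by a deterministic $W$ only replaces $v$ by $W^\top v$. Two cases remain.

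**Multiplication by a Weight Matrix.** Let $u^i=Wu^j$. Since $W$ is linear in $a$,
$$\partial^{\mathbf r}(Wu^j)=W\partial^{\mathbf r}u^j+\sum_{s=1}^kr_s(\partial_{\kappa_s}W)\,\partial^{\mathbf r-1_s}u^j,$$
where $\mathbf r-1_s$ lowers $r_s$ by one. The first term is handled by the test vector $W^\top v$.

The $s$-th term of the sum vanishes unless $\kappa_s$ is the position of some entry $W_{\alpha\beta}$. In that case its inner product with $v$ is $r_sv_\alpha\,\partial^{\mathbf r-1_s}u^j_\beta$. Freeze $\kappa_s$ and use the test vector $\mathbf e_\beta$:
$$n^{-|S\setminus\{s\}|}\sum_{(\kappa_{s'})_{s'\in S\setminus\{s\}}}\big|\partial^{\mathbf r-1_s}u^j_\beta\big|^2\le\Gamma^C .$$
If no derivative remains, this bound follows instead from $|u^j_\beta|\le\Gamma$. When $s\notin S$, we finish with $v_\alpha^2\le\|v\|^2$. When $s\in S$, we finish with $n^{-1}\sum_{\alpha,\beta}v_\alpha^2=\|v\|^2$.

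**Coordinatewise Nonlinearity.** By the chain rule, $\langle v,\partial^{\mathbf r}u^i\rangle$ is a sum of boundedly many terms
$$\sum_\alpha w_\alpha\,y^1_\alpha\cdots y^m_\alpha .$$
Here $w_\alpha$ is $v_\alpha$ times a partial derivative of the nonlinearity. Thus $w$ does not depend on the $\kappa_s$, and $\|w\|\le\Gamma^C\|v\|$. Each $y^b$ is a derivative of positive order of an earlier vector, and each $s\in[k]$ occurs in at least one $y^b$.

Let $S_b$ consist of those $s\in S$ that occur for the first time in $y^b$. These sets partition $S$, and $y^1,\dots,y^{b-1}$ do not depend on the indices in $S_b$.

Sum first over the indices in $S_m$, with weight $n^{-|S_m|}$, and freeze all the others. Apply Eq. (6) to $y^m$ with the test vector $(w_\alpha\prod_{b<m}y^b_\alpha)_\alpha$. The normalized sum of squares is at most
$$\Gamma^C\sum_\alpha w_\alpha^2\prod_{b<m}(y^b_\alpha)^2 .$$
Now take the normalized sums over $S_{m-1},\dots,S_1$ in turn. At each stage, Eq. (6) with test vector $\mathbf e_\alpha$ removes one factor at a cost of $\Gamma^C$. The final bound is $\Gamma^C\|w\|^2$. □

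*Proof of Lemma 5.3.* Summing over all indices in Eq. (6) bounds $\|F_{\mathbf r}\|$. Adding one frozen index of order $5$ bounds $\|\partial_\kappa^5F_{\mathbf r}\|$ by $\Gamma_i^C$ at the same point. It remains to prove
$$\Gamma_i(a')\le(\Gamma_i(a)+|s|)^C,\qquad a'=a+s\mathbf e_\kappa .$$

The operator norms change by at most $|s|$. We claim that $\|u^j(a')-u^j(a)\|\le(\Gamma_i(a)+|s|)^C$ for $j<i$, and argue by induction on $j$. For a product, use
$$\|W'u'-Wu\|\le\|W'\|\|u'-u\|+|s|\|u\|_\infty .$$
For a nonlinearity, use the mean value theorem. The induction hypothesis bounds all its arguments by a power of $\Gamma_i(a)+|s|$, because the Euclidean norm dominates the maximum norm. □

## B Proof of Lemma 5.4

Let $d_t$ be martingale differences with predictable bounds $|d_t|\le b_t$. The usual exponential supermartingale gives
$$\Pr\Big[\sum_td_t\ge y,\ \sum_tb_t^2\le V\Big]\le e^{-y^2/(2V)}. \tag{7}$$

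**Bounded Entries.** Suppose $|d_t|\le K$, and let $D$ be the matrix that has $d_t/\sqrt n$ at each position $\kappa(t)$ belonging to $A^l$. For fixed unit vectors $v,w$, the sum $\sqrt n\,v^\top Dw$ satisfies Eq. (7) with $V=K^2$, whatever the order of exposure. Two $\frac14$-nets of the sphere, each of size at most $9^n$, give
$$\Pr[\sqrt n\|D\|>2y]\le81^ne^{-y^2/(2K^2)}$$
(see [17, Section 4.4]). Hence $\|D\|$ has $L^p$ norm at most $C_pK$.

**Truncation.** In general, fix $\varepsilon>0$ and let $\rho_t=\xi_t\mathbb I(|\xi_t|>n^\varepsilon)$. By (a), $\rho_t\prec n^{-m}$ for every $m$. Write
$$\xi_t=d_t+\big(h_{1,t}+\rho_t-\mathbb E_{t-1}\rho_t\big),$$
where $d_t$ is a martingale difference bounded by $2n^\varepsilon$. After division by $\sqrt n$, the terms in parentheses form a matrix whose Frobenius norm is $\prec n^{-1/2}$, by (b). Thus $\|A^l\|\prec n^\varepsilon$ for every $\varepsilon>0$. □

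## C Derivatives Along an Exposure

### C.1 Proof of Lemma 5.5

Let $H_t^z$ be $H_t$ with entry $\kappa(t)$ set to $z/\sqrt n$, and put
$$\varphi(z)=\mathbb E[F_{\mathbf r}(H_t^z)\mid\mathcal F_N].$$
Let $\gamma$ be the standard Gaussian measure. Then $\varphi(\xi_t)=P_tF_{\mathbf r}$ and $\int\varphi\,d\gamma=P_{t-1}F_{\mathbf r}$. For $q\ge1$,
$$\int\varphi^{(q)}d\gamma=n^{-(q-1)/2}\,P_{t-1}F_{\mathbf rq}[\,\cdot\,,\kappa(t)].$$
The remainder in the lemma is therefore
$$R_t=\varphi(\xi_t)-\sum_{q=0}^4\frac{\mathrm{He}_q(\xi_t)}{q!}\int\varphi^{(q)}d\gamma .$$

By the Hermite expansion, this expression vanishes on polynomials of degree at most $4$. So we may subtract from $\varphi$ its Taylor polynomial of degree $4$ at zero. Lemma 5.3 gives
$$\|\varphi^{(5)}(z)\|\le n^{-5/2}Y(1+|z|)^C,\qquad Y=\mathbb E\big[(\Gamma_i(H_t)+|\xi_t|)^C\mid\mathcal F_N\big]\prec1 .$$
The Taylor remainder and its first four derivatives are then bounded by $n^{-5/2}Y(1+|z|)^{C+5}$. Since $\xi_t\prec1$, we obtain $\|R_t\|\prec n^{-5/2}$. □

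### C.2 Proof of Lemma 5.6

We use the vector-valued Doob inequality, also known as the martingale Fefferman–Stein inequality [11, Section 3.2]. For $1<p<\infty$ and finitely many real martingales $X^m$ in one filtration,
$$\Big\|\Big(\sum_m\max_t|X_t^m|^2\Big)^{1/2}\Big\|_{L^p}\le C_p\Big\|\Big(\sum_m|X^m_N|^2\Big)^{1/2}\Big\|_{L^p}. \tag{8}$$
The constant does not depend on the number of martingales.

**Windows.** Let $\lambda_t^2=\sum_{q=1}^4n^{1-q}h_{q,t}^2$. This sequence is predictable, and
$$\sum_t\lambda_t^2=\sum_{q=1}^4\Delta_q^2\prec1.$$
Fix $\delta>0$ and put $\theta=n^{-\delta}$. Starting from $\sigma_0=0$, define
$$\tau_j=\max\Big\{t\in[\sigma_j,N]:\sum_{\sigma_j<s\le t}\lambda_s^2\le\theta^2\Big\},\qquad\sigma_{j+1}=\min(\tau_j+1,N).$$
These are stopping times, because $\lambda_{t+1}$ is known at time $t$.

Let $J$ be the first index with $\tau_J=N$. The windows $[\sigma_j,\tau_j]$ with $j\le J$ cover all times. For $j<J$, the sum of $\lambda_s^2$ over $(\sigma_j,\sigma_{j+1}]$ exceeds $\theta^2$. Hence $J\le N$ and $J\prec n^{2\delta}$.

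Fix a deterministic $j\le N$, and write $\sigma=\sigma_j$, $\tau=\tau_j$. For nonempty words define
$$B_{\mathbf r}=\max_t\|P_tF_{\mathbf r}\|,\qquad S_{\mathbf r}=\Big(\sum_{\boldsymbol\kappa}\max_{\sigma\le t\le\tau}|P_tF_{\mathbf r}[\boldsymbol\kappa]|^2\Big)^{1/2}.$$
Lemma 5.3 and Eq. (5) give $B_{\mathbf r}\prec1$. Replacing the maximum in $S_{\mathbf r}$ by a sum gives the crude bound
$$S_{\mathbf r}\le\sqrt{N+1}\,B_{\mathbf r}\prec n. \tag{9}$$
The power of $n$ here does not grow with the length of $\mathbf r$. This is what lets the hierarchy close.

**Bounding the Drift in a Window.** Let $I_s=P_sF_{\mathbf r}-P_{s-1}F_{\mathbf r}$, and define the tensor
$$D=\sum_{\sigma<s\le\tau}|\mathbb E_{s-1}I_s|,$$
with absolute values taken entrywise. By Lemma 5.5,
$$D[\boldsymbol\kappa]\le\sum_{q=1}^4\sum_{\sigma<s\le\tau}\lambda_s\big|P_{s-1}F_{\mathbf rq}[\boldsymbol\kappa,\kappa(s)]\big|+\sum_{s=1}^N|\mathbb E_{s-1}R_s[\boldsymbol\kappa]| .$$
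The positions $\kappa(s)$ are distinct. So Cauchy–Schwarz bounds the $q$-th inner sum by
$$\theta\Big(\sum_{\kappa'}\max_{\sigma\le t\le\tau}|P_tF_{\mathbf rq}[\boldsymbol\kappa,\kappa']|^2\Big)^{1/2}.$$
Taking the Euclidean norm over $\boldsymbol\kappa$, we get
$$\|D\|\le\theta\sum_{q=1}^4S_{\mathbf rq}+E,\qquad E=\sum_s\mathbb E_{s-1}\|R_s\|\prec n^{-1/2}. \tag{10}$$

**Bounding the Martingale in a Window.** Consider the tensor-valued martingale
$$X_t=\sum_{s\le t}\mathbb I(\sigma<s\le\tau)\,(I_s-\mathbb E_{s-1}I_s).$$
Its final value satisfies $\|X_N\|\le2B_{\mathbf r}+\|D\|$. Inside the window we have, entrywise,
$$|P_tF_{\mathbf r}|\le|P_\sigma F_{\mathbf r}|+|X_t|+D .$$
Eqs. (8) and (10) now give, for all $p>1$ and $\varepsilon>0$,
$$\|S_{\mathbf r}\|_{L^p}\le C_{\mathbf r,p,\varepsilon}\,n^\varepsilon+C_p\,n^{-\delta}\sum_{q=1}^4\|S_{\mathbf rq}\|_{L^p}. \tag{11}$$

**Closing the Hierarchy.** Iterate Eq. (11) $\lceil1/\delta\rceil$ times, then apply Eq. (9). The number of words involved does not depend on $n$, and the accumulated factor $n^{-\delta\lceil1/\delta\rceil}$ cancels the factor $n$. Thus $S_{\mathbf r}\prec1$, uniformly in $j$.

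Restoring the window index,
$$(F^*_{\mathbf r})^2\le(J+1)\max_{j\le N}S_{\mathbf r,j}^2\prec n^{2\delta}.$$
The left side does not depend on $\delta$, and $\delta>0$ was arbitrary. □

## D What the Adversary Can Do

For $\chi\in\mathbb R$, let $\mu_\chi$ be the mean-zero law on the two roots of $z^2-\chi z-1$. It has variance $1$ and third moment $\chi$. Its atoms have magnitude at most $1+|\chi|$.

In both proofs, $\sqrt nA^2$ has iid uniform sign entries and is exposed first. We write $s_\alpha=\sqrt nA^2_{1\alpha}$. The entries of $A^1$ are then exposed in a fixed order.

### D.1 Proof of Theorem 3.6

We may assume $\eta\le1/4$. Put $\omega=n^\eta$. Given $A^2$, draw the entries of $\sqrt nA^1$ independently, using the following law in row $\alpha$.

| $q$ | Law in row $\alpha$ | Weakened condition |
|---|---|---|
| $1$ | $\pm1$, with mean $s_\alpha\omega/n$ | (b), with $\Delta_1=\omega$ |
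| $2$ | uniform on $\pm(1+s_\alpha\omega/\sqrt n)^{1/2}$ | (c), with $\Delta_2=\omega$ |
| $3$ | $\mu_{s_\alpha\omega}$ | (a), with entries bounded by $1+\omega$ |

In each case the other two conditions hold. The third ensemble is fair. Consider the program
$$g=A^1\mathbf 1,\qquad y=A^2\,\mathrm{He}_q(g),\qquad c=\frac1n\sum_\alpha y_\alpha^{2k},\qquad\text{with } 2k\eta>1.$$

Given $A^2$, the $g_\alpha$ are independent, and in all three cases
$$\mathbb E[\mathrm{He}_q(g_\alpha)\mid A^2]=s_\alpha\omega/\sqrt n .$$
Each $g_\alpha$ is a sum of conditionally independent, uniformly bounded terms, and it has bounded mean and variance. By Bernstein's inequality, its conditional sixth moment is bounded.

It follows that $y_1=n^{-1/2}\sum_\alpha s_\alpha\mathrm{He}_q(g_\alpha)$ has conditional mean $\omega$ and bounded conditional variance. Hence $y_1/\omega\to1$ in probability, and $c\ge y_1^{2k}/n\to\infty$ in probability. □

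### D.2 Proof of Theorem 3.7

Let $U_\beta\in\mathbb R^d$ be row $\beta$ of $U$, and let $\chi:\mathbb R^d\to\mathbb R$ be a bounded continuous function chosen below. Given $U$ and $A^2$, draw independent $\zeta_{\alpha\beta}\sim\mu_{\chi(U_\beta)}$ and set
$$A^1_{\alpha\beta}=s_\alpha\zeta_{\alpha\beta}/\sqrt n .$$
These weights are fair, and their scaled entries are bounded.

Write $x_{\beta b}=\tanh(U_\beta\cdot z_b)$. Because tanh is odd,
$$f(z_b)=\frac1{\sqrt n}\sum_\alpha Y_{\alpha b},\qquad Y_{\alpha b}=\tanh\Big(\frac1{\sqrt n}\sum_\beta\zeta_{\alpha\beta}x_{\beta b}\Big).$$
Given $U$, the vectors $(Y_{\alpha b})_{b\le B}$ are iid and bounded.

**The Covariance.** Let $u\sim\mathcal N(0,I_d)$, and let $(Z_b)$ be centered Gaussian with covariance $\mathbb E\tanh(u\cdot z_b)\tanh(u\cdot z_{b'})$. By the law of large numbers and the central limit theorem, the conditional covariance of $(Y_{1b})_b$ converges in probability to
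$$\Sigma_{bb'}=\mathbb E\tanh Z_b\tanh Z_{b'}.$$

**The Mean.** Condition on $U$ and replace the $\zeta_{1\beta}$ by standard Gaussians, one at a time. By Taylor's theorem, the expectation before the $\beta$-th replacement exceeds the one after it by
$$\tfrac16n^{-3/2}\chi(U_\beta)\,x_{\beta b}^3\,\mathbb E\tanh'''(T_\beta)+O(n^{-2}),$$
where $T_\beta$ is the sum of the other terms. A second replacement argument shows that $\mathbb E\tanh'''(T_\beta)$ is within $O(n^{-1/2})$ of its value for a centered Gaussian of variance $\frac1n\sum_\beta x_{\beta b}^2$. After all replacements the expectation of tanh is zero. Therefore, in probability,
$$\sqrt n\,\mathbb E[Y_{1b}\mid U]\to m_b:=\tfrac16\,\mathbb E[\chi(u)\tanh^3(u\cdot z_b)]\ \mathbb E\tanh'''(Z_b).$$
The central limit theorem, applied conditionally on $U$, shows that the outputs converge in law to $\mathcal N(m,\Sigma)$.

**Choosing the Skewness.** Gaussian integration by parts gives
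$$\mathbb E\tanh'''(Z_b)=\frac{\mathbb E[Z_b\tanh''(Z_b)]}{\mathbb EZ_b^2}<0 .$$

The functions $u\mapsto\tanh^3(u\cdot z_b)$ are linearly independent. To see this, take a linear relation and fix $b$. For each $b'\ne b$, differentiate in a direction orthogonal to $z_{b'}$ but not to $z_b$. Only the $b$-th term survives. Its coefficient must vanish, since $\tanh^3$ is not a polynomial.

The Gram matrix of these functions is therefore invertible, and some $\chi$ in their span gives $m=y$. □

## E Proof of Theorem 3.9

**Making the Weights Fair.** Let $s_t^2=1+h_{2,t}-h_{1,t}^2$ be the conditional variance of $\xi_t$. If $s_t\ge\frac12$, set $\xi_t'=(\xi_t-h_{1,t})/s_t$. Otherwise let $\xi'_t$ be a fresh uniform sign, adjoined to the filtration at time $t$.

The resulting matrices $A'^l$ are fair and have bounded scaled entries. Their scalars converge to $\mathring c^i$ by Theorem 3.5, and $\|A'^l\|=O_{\mathbb P}(1)$ by Appendix B.

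**Bounding the Correction.** The martingale differences $d_t=\xi_t-h_{1,t}-\xi_t'$ satisfy $|d_t|\le b_t:=C_K|s_t^2-1|$. By hypothesis,
$$\sum_tb_t^2\le C(n\Delta_2^2+\Delta_1^2)=o_{\mathbb P}(n^2),\qquad\sum_t|h_{1,t}|\le\sqrt N\Delta_1=o_{\mathbb P}(n^{3/2}).$$
For sign vectors $v,w$, apply Eq. (7) to the sum of $d_tv_\alpha w_\beta$ over the positions $(\alpha,\beta)$ of $A^l$, with $V=\delta^2n^2$ and $y=2\delta n^{3/2}$. The resulting bound $e^{-2n}$ survives a union bound over the $4^n$ pairs. Since $\delta>0$ is arbitrary,
$$\|A^l-A'^l\|_{\infty\to1}=o_{\mathbb P}(n).$$
The same bound holds for the transposes.

**Induction.** Suppose $\|g^j-g'^j\|_1=o_{\mathbb P}(n)$ and $c^j-c'^j=o_{\mathbb P}(1)$ for all $j<i$. Since $\phi^i$ is Lipschitz, $\|x^i-x'^i\|_1=o_{\mathbb P}(n)$, and so $c^i-c'^i=o_{\mathbb P}(1)$. Since $\phi^i$ is bounded, also $\|x^i-x'^i\|^2=o_{\mathbb P}(n)$. Hence
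$$\|g^i-g'^i\|_1\le\|W^i-W'^i\|_{\infty\to1}\|x^i\|_\infty+\sqrt n\,\|W'^i\|\,\|x^i-x'^i\|=o_{\mathbb P}(n).$$
This completes the induction. □

## References

[1] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290, 2026.

[2] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[3] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 1982.

[4] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

[5] W.-K. Chen, W.-K. Lam. Universality of approximate message passing algorithms. *Electron. J. Probab.*, 2021.

[6] R. Dudeja, Y. M. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 2023.

[7] R. Dwivedi, T. Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971, 2026.

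[8] E. Golikov, G. Yang. Non-Gaussian Tensor Programs. *NeurIPS*, 2022.

[9] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

[10] Q. Han. Entrywise dynamics and universality of general first order methods. *Ann. Statist.*, 2025.

[11] T. Hytönen, J. van Neerven, M. Veraar, L. Weis. *Analysis in Banach Spaces, Volume I*. Springer, 2016.

[12] A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, 2017.

[13] M. Lovig, T. Wang, Z. Fan. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010, 2025.

[14] F. Merlevède, C. Peligrad, M. Peligrad. On the universality of spectral limit for random matrices with martingale differences entries. *Random Matrices Theory Appl.*, 2015.

[15] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

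[16] D. T. Nguyen, Y. M. Lu, S. Sen. Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327, 2026.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, 2024.

[19] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685, 2020.

[20] G. Yang, E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

[21] G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.
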